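# The Minimax Rate of Guided Model Merging with a Small Atlas

Claude

*Autonomous unpublished manuscript*

## Abstract

In guided model merging, a server stores $M$ raw client updates in an atlas and moves the global model along a signed combination of them, chosen with centralized data. We determine how fast any such scheme can train a smooth convex model. After $K$ updates with variance at most $\sigma^2+\|\nabla F\|^2$, the best worst-case excess loss is, up to a factor $K^{o(1)}$,

$$
\frac{LR^2}{K^2}+\left(\frac{L\sigma^2R^4}{K^2}\right)^{1/3}+\frac{\sigma R}{\sqrt K},
$$

where $L$ is the smoothness constant and $R$ bounds the initial distance to a minimizer. This holds for all $M$ between $\exp(C\sqrt{\log K\log\log K})$ and $K^{o(1)}$. The middle term is the price of storing raw updates. The lower bound allows unlimited server data, arbitrary signs and every eviction rule. It implies that matching a single momentum vector requires $\Omega(K^{2/3})$ anchors. The matching algorithm uses no server data. We also prove that exact greedy merging can be polynomially slower than plain stochastic gradient descent.

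## 1. Introduction

Federated servers usually combine client updates with weights fixed in advance [1, 2]. A server that owns data can search for better weights. `Feddle`, introduced by Zhu et al. [3], keeps a small *atlas* of client updates, called *anchors*. It minimizes the server loss over their span and evicts old anchors to make room for new ones. Its authors report that about twenty anchors suffice and that negative coefficients are useful, and they argue that the search speeds up convergence.

**The Limits of an Atlas.** How large can that speedup be? An unbounded atlas can reproduce accelerated stochastic gradient descent (SGD). A small atlas has no direct way to do so, because an anchor's total weight is frozen when the anchor is evicted. On the other hand, the server chooses its coefficients with knowledge of the loss. We resolve this competition for convex losses.

> *Finding 1*: A subpolynomial atlas can be polynomially faster than SGD, but even perfect guidance leaves it polynomially slower than momentum in the worst case.
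>
> *Finding 2*: The optimal rate is attained without guidance, up to a subpolynomial factor. Minimizing the loss exactly in every round does not attain it.

The table gives the worst-case excess loss for $L=R=1$, with $M$ in the range stated in the abstract and factors $K^{o(1)}$ omitted.

| Method | $\sigma=K^{-3/2}$ | $\sigma=1$ |
|---|---|---|
| SGD | $K^{-1}$ | $K^{-1/2}$ |
| Exact greedy merging (Theorem 3) | at least $K^{-3/2}$ | at least $K^{-1/3}$ |
| **Best merging rule (Theorems 1 and 2)** | $K^{-5/3}$ | $K^{-1/2}$ |
| Accelerated SGD | $K^{-2}$ | $K^{-1/2}$ |

**Our contributions:**

- **(1)** We construct a client population on which, with probability at least $1/2$, *every* trajectory allowed by an $M$-anchor atlas is slow. The bound therefore covers any use of in-domain or out-of-domain server data.
- **(2)** We match this bound up to $K^{o(1)}$ on all smooth convex losses, with a recursive method that stores only raw updates.
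- **(3)** We prove a $K^{-1/3}$ lower bound for greedy merging with a fixed atlas size, even when the server knows the population loss.

## 2. Related Work

**Learning the Merging Coefficients.** `FedLAW` [4], `MeritFed` [5] and `Feddle` [3] fit aggregation weights on auxiliary data. The guarantees in [3, 5] compare each searched step with a standard averaging step, and do not identify the best rate available to the search. Exact subspace search can accelerate when the subspace contains accumulated directions [6]. Kuruzov et al. [7] study which accumulated memories work without knowledge of the strong convexity constant. The tendency of greedy stochastic methods to take overly short steps is known as short-horizon bias [8]. Theorem 3 quantifies it for arbitrary atlases.

**Acceleration with and without Momentum.** Accelerated SGD achieves $O(LR^2/K^2+\sigma R/\sqrt K)$ [9], also when the variance has a term proportional to the squared gradient [10]. Without noise, long steps alone give partial acceleration [11]. Ma and Chen [12] showed that predetermined stepsizes cannot achieve $K^{-2}$. Ye and Liu [13] showed that the silver rate is almost optimal for such schedules, and a recent preprint reports that adaptive stepsizes beat it [14]. These results concern one exact gradient at a time. Our lower bound needs noise, but it covers every $M$ and all forms of adaptivity.

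Other lower bounds concern stationary methods with linear memory [15] or adversarial relative errors [16]. Our restriction is different: a stored vector must be an update that a client actually sent.

**Techniques.** Our inner iteration is a form of the accelerated proximal point method [17, 18]. Nesting it across scales follows the idea of recursive stepsize schedules [11, 19]. Huber losses and Chebyshev growth estimates are standard lower-bound tools. To our knowledge, two ingredients are new. One counts monomials of the trajectory polynomial to limit the number of heavily weighted updates. The other is a proximal recursion whose final weights are nonnegative and independent of the noise, which keeps inner errors from accumulating as bias.

## 3. Problem Statement

**Federated Updates.** The goal is to minimize a population loss $F:\mathbb R^d\to\mathbb R$, with no restriction on $d$. In round $k=0,\dots,K-1$, a freshly sampled client returns a stochastic gradient $a_k$ at the global model $\omega^k$. Thus $K$ counts client updates. A batch of clients corresponds to several rounds in which the model does not move.

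**Atlas Trajectories.** An *$M$-atlas trajectory* is a sequence satisfying

$$
\mathcal A_k\subseteq\mathcal A_{k-1}\cup\{k\},\qquad |\mathcal A_k|\le M,\qquad
\omega^{k+1}=\omega^k-\sum_{i\in\mathcal A_k}c_{k,i}a_i, \tag{1}
$$

where $\mathcal A_{-1}=\emptyset$ and the $c_{k,i}$ are real numbers. The output is $\omega^K$. We call $h_i=\sum_k c_{k,i}$ the *final weight* of $a_i$.

A *merging rule* selects the sets and coefficients. It may be randomized and may know $F$ exactly. `Feddle` with one local step is of this form, including its anchor normalization, importance scores and fallback.

**Asynchronous Communication.** An update in transit can be treated as an anchor whose coefficient is zero until it arrives. If at most $\tau$ updates are in transit at once, Theorem 1 therefore applies with $M+\tau$ in place of $M$, where $K$ counts dispatched updates.

## 4. Optimal Merging with a Small Atlas

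Section 4.1 describes our method and Section 4.2 states the guarantees.

### 4.1. Framework Architecture

#### 4.1.1. Proximal Routines

The building block is a routine $\mathcal P(x,f)$ with a *scale* $\lambda$. Its inputs are the current model $x$ and a vector $f$ in the span of anchors retained by its callers. It draws new anchors, moves to a point

$$
x'\approx x+\lambda\bigl(f-\nabla F(x')\bigr),
$$

and evicts the anchors it drew. A *batch gradient* $\hat g$ is the average of $m$ updates at one point, stored as $m$ separate anchors. The *base routine* draws $\hat g$ at $x$ and moves to $x+\lambda(f-\hat g)$.

#### 4.1.2. Lifting to a Larger Scale

Put $\Upsilon=\lceil4\log K\rceil$. For an integer $b$, let $\theta=1-1/b$, $N=b\Upsilon$ and $\Lambda=b^2\lambda$. The *lift* of $\mathcal P$ has scale $\Lambda$ and runs as follows.

1. Draw $T$ uniformly from $\{N+1,\dots,2N\}$.
2. Set $x_0=x$ and draw $\hat g_0$ there. Set $\hat p_0=\hat g_0$ and $\hat q_0=f$.
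3. For $n=0,\dots,T-1$, move to $x_{n+1}=\mathcal P\bigl(x_n,-b(\hat p_n-\hat q_n)\bigr)$, draw $\hat g_{n+1}$ there, and set

$$
\hat q_{n+1}=\theta\hat q_n+\hat p_n/b,\qquad \hat p_{n+1}=\theta\hat p_n+\hat g_{n+1}/b. \tag{2}
$$

4. Move to $x'=x_T+\Lambda\theta^Tf$ and evict this call's anchors.

The vectors $\hat p_n$ and $\hat q_n$ are never stored. Each is a list of coefficients on retained anchors, so every move has the form (1). The weight of an anchor in $\hat q_n$ first rises and then falls. The fall is where negative merging coefficients are used.

#### 4.1.3. Outer Loop

Repeated lifting gives routines $\mathcal P_0,\mathcal P_1,\dots$ of increasing scale. A *phase of length $\nu$* at level $l$ draws $t$ uniformly from $\{0,\dots,\nu-1\}$ and applies $x\mapsto\mathcal P_l(x,0)$ exactly $t$ times. The method runs a short phase at each level below a target level, then one long phase at the target level. Appendix A.2 specifies the parameters.

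### 4.2. Theoretical Analysis

Throughout, $K\ge3$, and $c,C$ denote positive absolute constants that may change between occurrences. Appendix A contains the proofs.

**Assumption 1 (Smooth convex loss).** *$F$ is convex and $L$-smooth. It has a minimizer $\omega^*$ with $\|\omega^0-\omega^*\|\le R$.* We write $F^*=F(\omega^*)$.

**Assumption 2 (Client sampling).** *Each round uses a fresh sample, independent of earlier samples and of the server's random choices. The update $a$ returned at $\omega$ satisfies*

$$
\mathbb Ea=\nabla F(\omega),\qquad \mathbb E\|a-\nabla F(\omega)\|^2\le\sigma^2+\|\nabla F(\omega)\|^2 .
$$

The two variance terms correspond to the bounded-variance and signal-to-noise conditions in [3]. Multiplying the second by any fixed positive number changes only the constants below.

**Theorem 1 (Every merging rule).** *Let $M\ge1$, $0\le\sigma\le LR\sqrt K$ and $\bar M=\max\{M,\lceil\log^2K\rceil\}$. There is a finite population of convex clients satisfying Assumptions 1 and 2 with the following property. With probability at least $1/2$ over the sampled clients, all $M$-atlas trajectories satisfy*

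$$
F(\omega^K)-F^*\ge c\left[\frac{LR^2}{K^2}+\frac1{\sqrt{\bar M}}\left(\frac{L\sigma^2R^4}{K^2}\right)^{1/3}+\frac{\sigma R}{\sqrt K}\right].
$$

**Remark 1.** The theorem even covers coefficients chosen with knowledge of all future clients. It expresses a conflict between two requirements. Averaging out noise requires spreading the final weights over many updates. Stability allows a small atlas to give large final weights to only a few.

**Theorem 2 (A matching method).** *Let $Z_K=\exp(C\sqrt{\log K\log\log K})$ and $M\ge Z_K$. There is an $M$-atlas rule such that, under Assumptions 1 and 2,*

$$
\mathbb EF(\omega^K)-F^*\le Z_K\left[\frac{LR^2}{K^2}+\left(\frac{L\sigma^2R^4}{K^2}\right)^{1/3}+\frac{\sigma R}{\sqrt K}\right].
$$

*Its coefficients and evictions depend only on $K,L,R,\sigma$ and its own random choices.*

**Remark 2.** For $Z_K\le M\le K^{o(1)}$, the two theorems match up to $K^{o(1)}$, uniformly over $\sigma\le LR\sqrt K$. The middle term dominates when $K^{-2}\le\sigma/(LR)\le K^{-1/2}$. At $\sigma=LRK^{-3/2}$, accelerated SGD has error $O(LR^2K^{-2})$, while Theorem 1 gives $\Omega(LR^2\bar M^{-1/2}K^{-5/3})$. Matching accelerated SGD therefore requires $M=\Omega(K^{2/3})$.

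Call a trajectory *greedy* if, in every round, $k\in\mathcal A_k$ and the coefficients minimize $F(\omega^{k+1})$. This is the search objective of `Feddle` with unlimited in-domain data.

**Theorem 3 (Greedy merging).** *For every $M\ge1$ and $\sigma>0$, there is a population satisfying Assumptions 1 and 2, with variance exactly $\sigma^2$, such that with probability at least $1/2$ all greedy $M$-atlas trajectories satisfy*

$$
F(\omega^K)-F^*\ge\frac1{32}\min\left\{\left(\frac{L\sigma^2R^4}{MK}\right)^{1/3},\ \frac{\sigma R}{M^{3/4}},\ \frac{LR^2}{\sqrt M}\right\}.
$$

**Remark 3.** From any given state, a greedy step is at least as good as an SGD step. Nevertheless, for fixed $L,R,\sigma,M$, its worst-case loss is $\Omega(K^{-1/3})$, against $O(K^{-1/2})$ for SGD. This statement concerns excess loss, whereas the analysis in [3] concerns stationarity.

## 5. Conclusion

We determined the minimax rate of convex training by merging a small collection of raw updates, up to a subpolynomial factor. Signed reuse of old updates recovers part of the benefit of momentum, and no amount of server data recovers the rest. This suggests a concrete design change: the search space should include an accumulated direction alongside the client updates. Our results concern the worst case with unbiased clients, and do not limit the value of server data for correcting biased ones. Appendix B lists the remaining questions.

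## A. Proof

### A.1. Lower Bound for Every Merging Rule

Fix any sets and coefficients allowed by (1). Put $H_{k,i}=\sum_{t<k}c_{t,i}$, with $c_{t,i}=0$ when $i\notin\mathcal A_t$. For indeterminates $z_0,\dots,z_{K-1}$, define

$$
y_k=1-\sum_{i<k}H_{k,i}z_iy_i,\qquad Q(z_0,\dots,z_{K-1})=y_K .
$$

This is the trajectory on a scalar quadratic whose curvature in round $i$ is $z_i$. By induction, $Q$ is affine in each variable, so $Q=\sum_Sq_S\prod_{i\in S}z_i$.

For $\zeta\in\mathbb C$, let $\Phi(\zeta)$ be the function

$$
\xi\longmapsto Q\bigl(\zeta(1+\xi_0),\dots,\zeta(1+\xi_{K-1})\bigr)
$$

on $\{\pm1\}^K$, with the $L^2$ norm of the uniform distribution. Then $\Phi$ is a vector-valued polynomial in $\zeta$ of degree at most $K$.

**Lemma 1 (Heavy weights force growth).** *If at least $n$ final weights satisfy $|h_i|\ge t>0$, then for every $r>0$,*

$$
\max_{|\zeta|=r}\|\Phi(\zeta)\|^2\ge(1+Mt^2r^2)^{\lfloor n/(2M)\rfloor}.
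$$

*Proof.* List these indices in increasing order and form $\lfloor n/(2M)\rfloor$ consecutive groups of size $2M$. Let $k$ be the last index of a group. At least $M$ of its members lie outside $\mathcal A_k$; call them *settled*. A settled index $i$ satisfies $H_{k',i}=h_i$ for all $k'\ge k$.

Let $S$ consist of at most one settled index from each group, and set $z_i=0$ for $i\notin S$. For $k\in S\cup\{K\}$, the recursion becomes

$$
y_k=1-\sum_{i\in S,\,i<k}h_iz_iy_i=\prod_{i\in S,\,i<k}(1-h_iz_i).
$$

Hence $|q_S|=\prod_{i\in S}|h_i|\ge t^{|S|}$. Summing over these sets gives

$$
\sum_Sq_S^2r^{2|S|}\ge(1+Mt^2r^2)^{\lfloor n/(2M)\rfloor}.
$$

The coefficient of $\zeta^j$ in $\Phi$ is $\sum_{|S|=j}q_S\prod_{i\in S}(1+\xi_i)$. For $|S|=j$, its inner product with $\prod_{i\in S}\xi_i$ equals $q_S$. These products are orthonormal, so its squared norm is at least $\sum_{|S|=j}q_S^2$. Parseval's identity on $|\zeta|=r$ finishes the proof. ∎

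Set $n_0=K+1$. Let $\zeta_s=L\sin^2\frac{(2s-1)\pi}{4n_0}$, for $1\le s\le n_0$, be the Chebyshev nodes of $[0,L]$.

**Lemma 2 (Stability concentrates the weights).** *There is an absolute constant $C_0$ such that, if $\max_s\|\Phi(\zeta_s)\|^2\le16n_0^3$, then for every integer $n\ge C_0M\log K$,*

$$
\|h\|_1\le\sqrt n\,\|h\|_2+\frac{2^{10}M^{3/2}K^2}{Ln}. \tag{3}
$$

*Proof.* Expand $\Phi(\zeta)=\sum_{j=0}^K\phi_jT_j(1-2\zeta/L)$ in Chebyshev polynomials. Discrete orthogonality gives $\|\phi_j\|\le2\max_s\|\Phi(\zeta_s)\|\le8n_0^{3/2}$. The polynomial $T_j(1-2\zeta/L)$ has only positive roots, so for $|\zeta|\le r$,

$$
|T_j(1-2\zeta/L)|\le T_j(1+2r/L)\le e^{2j\sqrt{r/L}} .
$$

Thus $\|\Phi(\zeta)\|^2\le64n_0^5e^{4K\sqrt{r/L}}$ on this disk.

Let $t>0$ be the $i$-th largest absolute final weight. Lemma 1 with $r=1/(t\sqrt M)$ yields

$$
\left\lfloor\frac i{2M}\right\rfloor\log2-\log(64n_0^5)\le\frac{4K}{\sqrt{Lt\sqrt M}} .
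$$

For $i\ge C_0M\log K$ and $C_0$ large, the left side is at least $i/(8M)$. Therefore $t\le2^{10}M^{3/2}K^2/(Li^2)$. Sum this bound over $i>n$ and apply Cauchy–Schwarz to the $n$ largest weights. ∎

***Proof of Theorem 1.*** Increasing $M$ only adds trajectories, so assume $M=\bar M$. It suffices to obtain each of the three terms on a separate instance.

For the first term, take identical clients and apply [20, Theorem 2.1.7]. It provides an $L$-smooth convex quadratic on which every sequence moving in the span of its past gradients has error at least $3LR^2/(32(K+1)^2)$.

**The population.** For the other terms, let $J=K^2$ and fix $0<\gamma\le LR/4$. Define the Huber function

$$
\varphi(p)=\begin{cases}L\|p\|^2/2,&\|p\|\le\gamma/L,\\ \gamma\|p\|-\gamma^2/(2L),&\|p\|>\gamma/L.\end{cases}
$$

The model is $\omega=(p,v)$. Here $p\in\mathbb R^{1+J}$, and $v$ has one coordinate for each pair $(s,\xi)\in\{1,\dots,n_0\}\times\{\pm1\}^J$. There are $2J$ equally likely clients, indexed by $j\in\{1,\dots,J\}$ and $\epsilon\in\{\pm1\}$, with losses

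$$
F_{j,\epsilon}(p,v)=\varphi(p)+\epsilon\sigma p_j+\frac12\sum_{s,\xi}\zeta_s(1+\epsilon\xi_j)v_{s,\xi}^2 .
$$

Each loss is convex. Their average $F$ is $L$-smooth and has minimum zero at the origin. Also $\|\nabla F_{j,\epsilon}-\nabla F\|^2=\sigma^2+\|\nabla_vF\|^2$. Start at $p^0=Re_0/\sqrt2$, with every coordinate of $v^0$ equal to $R/\sqrt{2n_02^J}$. Both assumptions then hold.

With probability at least $1/2$, the sampled indices $j_0,\dots,j_{K-1}$ are distinct. Fix such a sample and any trajectory. The rest of the argument is deterministic.

**The quadratic block.** For uniform $\xi$, the vector $(\epsilon_k\xi_{j_k})_{k<K}$ is uniform on $\{\pm1\}^K$. The block $v$ therefore contributes exactly

$$
\frac{R^2}{4n_0}\sum_s\zeta_s\|\Phi(\zeta_s)\|^2
$$

to $F(\omega^K)$. If this exceeds $LR^2$, we are done, because each term in the theorem is at most $LR^2$. Otherwise, $\zeta_s\ge L/(4n_0^2)$ gives the hypothesis of Lemma 2, and (3) holds.

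**The Huber block.** We have

$$
p^K=p^0-\sigma\sum_kh_k\epsilon_ke_{j_k}-\sum_kh_k\nabla\varphi(p^k).
$$

Orthogonality and $\|\nabla\varphi\|\le\gamma$ give

$$
\|p^K\|\ge\sqrt{R^2/2+\sigma^2\|h\|_2^2}-\gamma\|h\|_1\ge\frac R2+\frac{\sigma\|h\|_2}{\sqrt2}-\gamma\|h\|_1. \tag{4}
$$

Whenever the right side is at least $R/4$, we obtain $F(\omega^K)\ge\gamma R/8$.

Choose first $\gamma=\sigma/(4\sqrt K)$. Since $\|h\|_1\le\sqrt K\|h\|_2$, this proves the third term.

For the middle term, put $u=(\sigma K^2/(LR))^{2/3}$. That term equals $uLR^2/(\sqrt MK^2)$. If $u<C_0\log K$, it is at most $C_0$ times the first term, because $M\ge\log^2K$. Otherwise choose

$$
n=\lceil Mu\rceil,\qquad \gamma=\frac{2^{-12}\sigma}{\sqrt{Mu}}=\frac{2^{-12}uLR}{\sqrt MK^2}.
$$

The bound on $\sigma$ ensures $\gamma\le LR/4$. By (3), $\gamma\|h\|_1\le\sigma\|h\|_2/\sqrt2+R/4$. Equation (4) now proves the middle term. ∎

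### A.2. The Matching Method

Write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. Within a routine, expectations are conditional on the state at its start.

Consider a call with input $(x,f)$ that draws anchors $a_i$ at points $y_i$ and ends at $x'$. Put $G^2=\|f\|^2+\|\nabla F(x)\|^2+\sigma^2$. A *$(\lambda,\delta,D)$-routine* has the following properties for every input.

- **(P1) Weights.** We have $x'=x+\lambda f-\sum_ih_ia_i$, with $h_i\ge0$ and $\lambda/2\le\sum_ih_i\le2\lambda$. The number of anchors and their weights depend only on the server's random choices.
- **(P2) Accuracy.** We have $\|x'-x-\lambda(f-\nabla F(x'))\|_{\mathbb E}\le\delta\lambda G$.
- **(P3) Size.** We have $\|Y\|_{\mathbb E}\le D\lambda G$, where

$$
Y=\sum_ih_i\|\nabla F(y_i)\|+\max\Bigl\{\|x'-x\|,\ \max_i\|y_i-x\|\Bigr\}.
$$

**Lemma 3 (Lifting).** *There is an absolute constant $C_1\ge100$ with the following property. Suppose $C_1\Upsilon\le b\le K$, $m\ge b^5$ and $b^2\lambda L\le K^2$. If $\delta\le1/(8\sqrt b)$, then the lift of a $(\lambda,\delta,D)$-routine is a*

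$$
\bigl(b^2\lambda,\ C_1\sqrt{\Upsilon/b},\ C_1(D+b^2)\bigr)\text{-routine}.
$$

*Proof.* For the analysis, run all $2N$ iterations. The resulting sequence is independent of $T$. All second moments are finite, by smoothness and Assumption 2.

**Step 1: Weights.** Let $d_{n+1}$ be the sum $\sum_ih_ia_i$ belonging to inner call $n$. By (2),

$$
x_{n+1}-x_n=-\Lambda(\hat q_{n+1}-\hat q_n)-d_{n+1}.
$$

Consequently,

$$
x_T=x+\Lambda(f-\hat q_T)-\sum_{n=1}^Td_n. \tag{5}
$$

The vector $\hat q_T-\theta^Tf$ is a nonnegative combination of this call's batch gradients, with total weight $1-\theta^T$. After the final move, the coefficient of $f$ is exactly $\Lambda$. The total anchor weight lies between $\Lambda(1-e^{-\Upsilon})\ge\Lambda/2$ and $\Lambda+4N\lambda\le2\Lambda$. This proves (P1).

**Step 2: A potential.** Put $g_n=\nabla F(x_n)$. Define $p_n,q_n$ by (2) with $g_n$ in place of $\hat g_n$, starting from $p_0=g_0$ and $q_0=f$. Set

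$$
w_n=p_n-q_n,\qquad \hat w_n=\hat p_n-\hat q_n,\qquad \rho_{n+1}=g_{n+1}-p_n,\qquad \rho_0=0.
$$

Then

$$
p_{n+1}=p_n+\rho_{n+1}/b,\qquad w_{n+1}=\theta w_n+\rho_{n+1}/b,\qquad g_n=p_n+\theta\rho_n .
$$

Define the error $e_{n+1}$ by $x_{n+1}-x_n=-\lambda(bw_n+g_{n+1}-e_{n+1})$.

Let $\ell_0$ be the tangent plane of $F$ at $x_0$. Let $\ell_{n+1}$ be $\theta\ell_n$ plus $1/b$ times the tangent plane at $x_{n+1}$. The affine function $\ell_n$ has gradient $p_n$ and lies below $F$. Thus $\varepsilon_n=(F(x_n)-\ell_n(x_n))/\lambda$ is nonnegative. Define

$$
\mathcal E_n=\varepsilon_n+\tfrac12b^2\|w_n\|^2+\theta b\langle w_n,p_n\rangle .
$$

Abbreviate $w=w_n$, $p=p_n$, $\rho=\rho_{n+1}$ and $e=e_{n+1}$. The first line below follows from $F(x_{n+1})\le F(x_n)+\langle g_{n+1},x_{n+1}-x_n\rangle$. The other two follow by expansion:

$$
\begin{aligned}
\varepsilon_{n+1}&\le\theta\varepsilon_n-\theta\langle\rho,\,bw+p+\rho-e\rangle,\\
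\tfrac12b^2\|w_{n+1}\|^2&=\tfrac12\theta^2b^2\|w\|^2+\theta b\langle w,\rho\rangle+\tfrac12\|\rho\|^2,\\
\theta b\langle w_{n+1},p_{n+1}\rangle&=\theta^2b\langle w,p\rangle+\theta^2\langle w,\rho\rangle+\theta\langle\rho,p\rangle+\tfrac\theta b\|\rho\|^2 .
\end{aligned}
$$

Adding them gives

$$
\mathcal E_{n+1}\le\theta\mathcal E_n-\tfrac{\theta b}2\|w\|^2-(\theta^2-\tfrac12)\|\rho\|^2+\theta^2\langle w,\rho\rangle+\theta\langle\rho,e\rangle .
$$

The last two terms are at most $4\|w\|^2+\|\rho\|^2/16$ and $\|\rho\|^2/8+2\|e\|^2$, respectively. Since $b\ge100$,

$$
\mathcal E_{n+1}\le\theta\mathcal E_n-\tfrac b4\|w_n\|^2-\tfrac14\|\rho_{n+1}\|^2+2\|e_{n+1}\|^2. \tag{6}
$$

**Step 3: Moment bounds.** Let $P=G+\max_{n\le2N}\|p_n\|_{\mathbb E}$. From $g_{n+1}=b(p_{n+1}-\theta p_n)$ we get $\|g_n\|_{\mathbb E}\le2bP$. Each batch error therefore has $\|\hat g_n-g_n\|_{\mathbb E}\le3bP/\sqrt m$. The recursions (2) take convex combinations, so

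$$
\|\hat p_n-p_n\|_{\mathbb E},\ \|\hat q_n-q_n\|_{\mathbb E}\le3Pb^{-3/2}. \tag{7}
$$

Let $A_n$ be the root mean square of the parameter $G$ of inner call $n$. By (7),

$$
A_n\le b\|\hat w_n\|_{\mathbb E}+\|g_n\|_{\mathbb E}+\sigma\le b\|w_n\|_{\mathbb E}+\|\rho_n\|_{\mathbb E}+CP .
$$

Property (P2) of the inner routine and (7) give $\|e_{n+1}\|_{\mathbb E}\le\delta A_n+6P/\sqrt b$. Since $\delta^2\le1/(64b)$,

$$
2\|e_{n+1}\|_{\mathbb E}^2\le\tfrac b4\|w_n\|_{\mathbb E}^2+\tfrac1{16}\|\rho_n\|_{\mathbb E}^2+CP^2/b .
$$

With $\Psi_n=\mathbb E\mathcal E_n+\|\rho_n\|_{\mathbb E}^2/8$, inequality (6) implies

$$
\Psi_{n+1}\le\theta\Psi_n-\tfrac18\|\rho_{n+1}\|_{\mathbb E}^2+CP^2/b. \tag{8}
$$

We have $\Psi_0\le3b^2G^2$, hence $\Psi_n\le3\theta^nb^2G^2+CP^2$. Young's inequality gives $\Psi_n\ge b^2\|w_n\|_{\mathbb E}^2/4-P^2$. Therefore

$$
\|w_n\|_{\mathbb E}\le C(\theta^{n/2}G+P/b). \tag{9}
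$$

Now $p_n=f+w_n+b^{-1}\sum_{i<n}w_i$ and $\sum_i\theta^{i/2}\le2b$. Thus (9) implies $P\le CG+C\Upsilon P/b$. For $C_1$ large enough, this yields $P\le CG$.

Sum (8) from $n=0$, and separately from $n=N$. Using $\Psi_n\ge-P^2$ and $\theta^Nb^2\le1$, we obtain

$$
\sum_{n=1}^{2N}\|\rho_n\|_{\mathbb E}^2\le Cb^2G^2,\qquad \sum_{n=N+1}^{2N}\|\rho_n\|_{\mathbb E}^2\le C\Upsilon G^2. \tag{10}
$$

Cauchy–Schwarz, (9) and (10) then give

$$
\sum_{n\le2N}\|g_n\|_{\mathbb E}\le Cb^{3/2}\sqrt\Upsilon\,G,\qquad \sum_{n<2N}A_n\le Cb^2G. \tag{11}
$$

**Step 4: Accuracy and size.** By (5),

$$
x_T-x-\Lambda(f-g_T)=\Lambda(g_T-\hat q_T)-\sum_{n=1}^Td_n .
$$

We have $g_T-q_T=\theta\rho_T+w_T$. Since $T$ is uniform and independent of the sequence, (7), (9) and (10) give $\|g_T-\hat q_T\|_{\mathbb E}\le CG/\sqrt b$.

Property (P2) of the inner routine says $\|d_{n+1}-\lambda g_{n+1}\|_{\mathbb E}\le\delta\lambda A_n$. By (11),

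$$
\sum_{n=1}^{2N}\|d_n\|_{\mathbb E}\le C\Lambda\sqrt{\Upsilon/b}\,G .
$$

The final move changes the error in (P2) by at most $(1+\Lambda L)\Lambda e^{-\Upsilon}G\le\Lambda G/\sqrt b$. This proves (P2).

Finally, let $Y_n$ be the quantity in (P3) for inner call $n$. The triangle inequality gives

$$
Y\le\sum_nY_n+\Lambda\sum_n\|g_n\|+\Lambda\|f\|.
$$

By (11), $\|Y\|_{\mathbb E}\le C(D+b^2)\Lambda G$. ∎

The next lemma is where the nonnegative weights in (P1) are needed. For a scale $\lambda$ and a number $\bar D\ge1$, define

$$
V_\lambda(x)=F(x)-F^*+\tfrac\lambda2\|\nabla F(x)\|^2,\qquad U_\lambda(x)=\|x-\omega^*\|^2+8\bar D\lambda V_\lambda(x).
$$

**Lemma 4 (One phase).** *Run a phase of length $\nu$ from $x$ with a $(\lambda,\delta,D)$-routine, where $\delta^2\le1/2$, $D\ge1$ and $\bar D\ge7D^2$. Its endpoint $\tilde x$ satisfies*

$$
\mathbb EU_\lambda(\tilde x)\le U_\lambda(x)+3\nu\bar D\lambda^2\sigma^2,\qquad
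\mathbb EV_\lambda(\tilde x)\le\frac{U_\lambda(x)}{\nu\lambda}+3\bar D\lambda\sigma^2 .
$$

*Proof.* Consider one call from $x$ with $f=0$, and put $\Delta=F(x)-F^*$. Conditional on all the server's random choices, the weights are deterministic and each anchor is unbiased. Hence $\mathbb E\sum_ih_ia_i=\mathbb E\sum_ih_i\nabla F(y_i)$. Convexity gives

$$
\langle\nabla F(y_i),x-\omega^*\rangle\ge\Delta-\bigl(\|\nabla F(x)\|+\|\nabla F(y_i)\|\bigr)\|y_i-x\| .
$$

Multiplying by $h_i\ge0$ and summing gives the lower bound $\lambda\Delta/2-2\lambda GY-Y^2$. Expanding the squared distance and using (P3),

$$
\mathbb E\|x'-\omega^*\|^2\le\|x-\omega^*\|^2-\lambda\Delta+\bar D\lambda^2G^2 .
$$

Next, $F(x')\le F(x)+\langle\nabla F(x'),x'-x\rangle$. Together with (P2) and Young's inequality, this yields

$$
\mathbb EV_\lambda(x')\le\Delta+\tfrac\lambda2\delta^2G^2\le V_\lambda(x)-\tfrac\lambda4\|\nabla F(x)\|^2+\tfrac\lambda4\sigma^2 .
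$$

Combining the last two displays,

$$
\mathbb EU_\lambda(x')\le U_\lambda(x)-\lambda V_\lambda(x)+3\bar D\lambda^2\sigma^2 .
$$

Telescoping proves both claims. ∎

***Proof of Theorem 2.*** For bounded $K$, staying at $\omega^0$ suffices after enlarging $C$. We may therefore assume that $K$ is large.

**Parameters.** Set

$$
\Gamma=\lceil64C_1^2\Upsilon\rceil,\qquad s=\left\lceil\sqrt{\log K/\log\Gamma}\right\rceil,\qquad b_l=\Gamma^{2s-l}\quad(0\le l\le s),
$$

$$
m=b_0^5,\qquad \lambda_0=\frac1{Lb_0},\qquad \lambda_{l+1}=b_l^2\lambda_l .
$$

Then $b_0=\exp(O(\sqrt{\log K\log\log K}))$ and $L\lambda_s\ge\Gamma^{2s^2}\ge K^2$. We use only levels with $L\lambda_l\le K^2$.

For the base routine at any scale $\lambda\le\lambda_0$, we have $\|f-\hat g\|_{\mathbb E}\le3G$ and

$$
\|\nabla F(x')-\hat g\|_{\mathbb E}\le3L\lambda G+G/\sqrt m\le4G/b_0 .
$$

It is therefore a $(\lambda,1/(8\sqrt{b_0}),4)$-routine. Let $\mathcal P_0$ be the base routine at scale $\lambda_0$, and let $\mathcal P_{l+1}$ be the lift of $\mathcal P_l$ with $b=b_l$.

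The choice of $\Gamma$ gives $C_1\sqrt{\Upsilon/b_l}\le1/(8\sqrt{b_{l+1}})$. By Lemma 3 and induction, $\mathcal P_l$ is a $(\lambda_l,1/(8\sqrt{b_l}),D_l)$-routine with $D_l\le(2C_1)^lb_0^2\le b_0^3$. Set $\bar D=7b_0^6$.

**Memory and updates.** At most one call per level is active. The number of stored anchors is therefore at most $m+3sb_0\Upsilon m\le b_0^8$. Each lift multiplies the bound on the number of updates by at most $5b_l\Upsilon$. One call to $\mathcal P_l$ thus uses at most

$$
m(5\Upsilon)^l\sqrt{\lambda_l/\lambda_0}\le b_0^7\sqrt{L\lambda_l} \tag{12}
$$

updates.

**Short phases.** Fix a target $\lambda\in[\lambda_0,\lambda_{\max}]$, where $\lambda_{\max}=K^2/(Lb_0^{40})$. Let $j$ be the largest level with $\lambda_j\le\lambda$. Then $\lambda_j\ge\lambda/b_0^2$.

At each level $l<j$, run a phase of length $\nu_0=8\bar Db_0^4$. By (12), these phases together use at most $K/2$ updates. Pointwise,

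$$
U_{\lambda_{l+1}}\le U_{\lambda_l}+\nu_0\lambda_lV_{\lambda_l}.
$$

Let $u_l$ be the expectation of $U_{\lambda_l}$ on entering level $l$. Lemma 4 gives

$$
u_{l+1}\le2u_l+6\nu_0\bar D\lambda_l^2\sigma^2 .
$$

Smoothness gives $u_0\le9\bar DR^2$. Since $2^s\le b_0$, it follows that $u_j\le b_0^C(R^2+\lambda^2\sigma^2)$.

**Long phase.** At level $j$, run a phase of length $\nu=\lfloor K/(2b_0^7\sqrt{L\lambda})\rfloor\ge1$. Keep the model fixed in any remaining rounds. Lemma 4 yields

$$
\mathbb EF(\omega^K)-F^*\le b_0^C\left(\frac{R^2\sqrt L}{K\sqrt\lambda}+\lambda\sigma^2\right). \tag{13}
$$

**Choice of scale.** Put $\lambda_*=(R^2\sqrt L/(K\sigma^2))^{2/3}$, interpreted as infinity when $\sigma=0$. There are three cases.

- If $\lambda_0\le\lambda_*\le\lambda_{\max}$, take $\lambda=\lambda_*$. Both terms in parentheses in (13) equal $(L\sigma^2R^4/K^2)^{1/3}$.
- If $\lambda_*>\lambda_{\max}$, take $\lambda=\lambda_{\max}$. The first term dominates, and (13) is at most $b_0^CLR^2/K^2$.
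- If $\lambda_*<\lambda_0$, then $\sigma>LR/\sqrt K$. Run a single phase of the base routine, with scale $R/(b_0\sigma\sqrt K)\le\lambda_0$ and length $\lfloor K/m\rfloor$. Lemma 4 gives error at most $b_0^C\sigma R/\sqrt K$.

Every power of $b_0$ above is at most $Z_K$ for a suitable absolute constant. ∎

### A.3. Lower Bound for Greedy Merging

***Proof of Theorem 3.*** Set $J=K^2$ and

$$
\gamma=\frac18\min\left\{\left(\frac{L\sigma^2R}{MK}\right)^{1/3},\ \frac\sigma{M^{3/4}},\ \frac{LR}{\sqrt M}\right\},\qquad W=4\sqrt M\gamma^2 .
$$

For $(u,v)\in\mathbb R\times\mathbb R^J$, give client $(j,\epsilon)$ the loss

$$
\varphi(u)+L\|v\|^2/2+\epsilon\sigma v_j,
$$

with $\varphi$ as in Appendix A.1. Start at $(R,0)$. With probability at least $1/2$, the sampled indices $j_k$ are distinct. Fix such a sample and any eviction sequence.

We first analyze the greedy trajectory for

$$
\tilde F(u,v)=\gamma u-\gamma^2/(2L)+L\|v\|^2/2 .
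$$

This function lies below $F$ and agrees with it for $u\ge\gamma/L$. Write $y_k=Lv^k$. The anchors are $(\gamma,\beta_k)$, where $\beta_k=y_k+\epsilon_k\sigma e_{j_k}$ and $y_k\perp e_{j_k}$.

**The gradient stays small.** We show by induction that $\|y_k\|^2\le W$. Let $B$ have columns $\beta_i$ for $i\in\mathcal A_k$, and let $\Pi$ be the projection onto its range. By the induction hypothesis, the smallest singular value of $B$ is at least $\sigma-\sqrt{MW}\ge\sigma/2$. In particular, the search has a unique minimizer.

Optimality gives $B^\top y_{k+1}=-\gamma^2\mathbf 1$, so

$$
\|\Pi y_{k+1}\|^2\le\frac{4M\gamma^4}{\sigma^2}=\frac{W^2}{4\sigma^2}.
$$

Also $(I-\Pi)y_{k+1}=(I-\Pi)y_k$. Writing $t=\|y_k\|^2$, we have

$$
\|\Pi y_k\|^2\ge\frac{\langle y_k,\beta_k\rangle^2}{\|\beta_k\|^2}=\frac{t^2}{t+\sigma^2}\ge\frac{t^2}{2\sigma^2}.
$$

Hence $\|y_{k+1}\|^2\le t-t^2/(2\sigma^2)+W^2/(4\sigma^2)$. This expression is increasing for $0\le t\le W\le\sigma^2$ and is at most $W$ at $t=W$. The induction is complete.

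**Each round makes little progress.** By the previous search, $\nabla\tilde F(\omega^k)$ is orthogonal to every retained old anchor. Its inner product with the new anchor is $\gamma^2+\|y_k\|^2\le2W$. The Hessian of the search objective is $LB^\top B\succeq(L\sigma^2/4)I$. Thus

$$
\tilde F(\omega^k)-\tilde F(\omega^{k+1})\le\frac{8W^2}{L\sigma^2}=\frac{128M\gamma^4}{L\sigma^2}\le\frac{\gamma R}{4K}.
$$

For every $k\le K$, it follows that

$$
\gamma(R-u^k)=\tilde F(\omega^0)-\tilde F(\omega^k)+\frac{\|y_k\|^2}{2L}\le\frac{\gamma R}2 .
$$

So $u^k\ge R/2>\gamma/L$ throughout. Each search minimizer for $\tilde F$ therefore lies where $F=\tilde F$. Since $F\ge\tilde F$ everywhere, it is also the unique search minimizer for $F$, and the two trajectories coincide. Finally,

$$
F(\omega^K)-F^*\ge\frac{\gamma R}2-\frac{\gamma^2}{2L}\ge\frac{\gamma R}4 .\qquad\blacksquare
$$

## B. Future Work

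Our bounds do not match for constant $M$, where Theorem 2 does not apply, or for polynomial $M$, where the factor $M^{-1/2}$ in Theorem 1 may not be sharp. Removing the overhead $Z_K$ is also open. That overhead is large at practical horizons, so our method establishes what is attainable and has not been evaluated experimentally.

The instance in Theorem 1 has exponential dimension and uses the gradient-dependent part of Assumption 2. We do not know whether the same bound holds under uniformly bounded variance alone. Nonconvex losses and multiple local steps require separate analyses.
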